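# A reflection proof of the Q-linear convergence of the incomplete Hessian Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a sequence of incomplete Hessian Newton (IHN) iterates converging to a minimizer at which the Hessian $H_*$ and the incomplete Hessian $M_*$ are positive definite. Xie and Ni proved that the rate is Q-linear in the norm induced by $M_*$, provided that unit steps are eventually accepted and $\rho(M_*^{-1}H_*)<2$. This paper proves their theorem by one chain of inequalities, obtained by applying convexity at the mirror image of the new iterate through the minimizer. The proof involves no eigenvalues, matrix square roots or matrix inverses, and it does not need the bound on the spectral radius. Two further estimates extend it from unit steps to all step lengths satisfying the Wolfe conditions.

**Keywords** Incomplete Hessian matrix · Q-linear convergence · Wolfe conditions · Convexity

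## 1 Introduction

Let $f$ be a function of class $C^2$ on a domain $\mathcal D\subset R^n$, with gradient $g$ and Hessian $H$, and let $x^*$ be an interior minimizer. For problems in which $H$ is too large to be formed, Xie and Ni [8] proposed to run Newton's method with a sparse part $M$ of $H$. They named this the incomplete Hessian Newton method (IHN).

Their main convergence result [8, Theorem 3] concerns iterates that converge to $x^*$, where $H_*=H(x^*)$ and $M_*=M(x^*)$ are positive definite. It states that if unit steps are eventually accepted by the line search and the spectral radius satisfies

$$\rho(M_*^{-1}H_*)<2, \tag{1}$$

then the rate is Q-linear in the norm $\|x\|_*=(x^TM_*x)^{1/2}$.

The proofs known to us are spectral. The shortest is the classical argument for Ostrowski's theorem [6, Sects. 10.1–10.2], of which the proof in [8] is a version with explicit constants. One linearizes the iteration at $x^*$ to obtain the matrix $T=I-M_*^{-1}H_*$, and checks that $T$ is self-adjoint for the inner product defined by $M_*$. The spectral theorem then identifies the operator norm of $T$ with $\rho(T)$. Finally, $\rho(T)<1$ follows from (1) and the positivity of the eigenvalues of $M_*^{-1}H_*$.

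In this paper we avoid the iteration matrix altogether. The line search already guarantees that $f$ decreases. Near $x^*$ the function $f$ is convex and, to second order, symmetric about $x^*$. These two properties turn a decrease of $f$ directly into a decrease of the distance to $x^*$. This proves the theorem of [8] without (1) (Theorem 1), and then also without the assumption of unit steps (Theorem 2).

The idea of applying convexity at a reflected point is due to Bruck [2], who used it to prove strong convergence of the gradient flow of an even convex function. Our contribution is to apply it to a single IHN step, where the symmetry holds only asymptotically. Among related results, Q-linear decrease of the *function values* in variable metric methods for smooth strongly convex functions is well understood; see [7] and its references. Contraction of the *distance* is studied in [1] for fixed step lengths, and in [9] for exact line searches on quadratics. For convex functions and inexact line searches, [3] shows that the distance decreases up to summable errors. We do not know of an earlier statement of Theorem 2. No cited result is needed in the proofs of our theorems.

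Section 2 recalls the method, Sect. 3 contains the proofs, and Sect. 4 compares the reflection argument with the spectral one.

## 2 The IHN method

The incomplete Hessian $M(x)$ is obtained from $H(x)$ by setting to zero all entries outside a fixed symmetric pattern. Thus $M$ is symmetric and continuous. As in [8], it is taken to be positive definite on $\mathcal D$. A subscript $k$ denotes evaluation at $x_k$, and $\|\cdot\|$ is the Euclidean norm. The IHN iterates are given by

$$x_{k+1}=x_k+\alpha_kp_k,\qquad M_kp_k=-g_k, \tag{2}$$

where $\alpha_k>0$ satisfies the Wolfe conditions with constants $0<c_1<\frac12<c_2<1$. Since $-g_k^Tp_k=p_k^TM_kp_k$, these conditions read

$$f_k-f_{k+1}\ \ge\ c_1\alpha_k\,p_k^TM_kp_k, \tag{3}$$

$$(g_{k+1}-g_k)^Tp_k\ \ge\ (1-c_2)\,p_k^TM_kp_k. \tag{4}$$

## 3 The convergence analysis of IHN

We use the two assumptions of [8]. They are needed only for the sequence under consideration.

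**Assumption 1** The iterates $x_k$ converge to an interior point $x^*$ of $\mathcal D$, at which $g(x^*)=0$ and both $H_*$ and $M_*$ are positive definite.

**Assumption 2** For all large $k$, the step length $\alpha_k=1$ satisfies (3) and (4) and is the one taken.

**Definition 1** The sequence $\{x_k\}$ converges *Q-linearly in* $\|\cdot\|_*$ if there is a constant $0<c<1$ such that $\|x_{k+1}-x^*\|_*\le c\|x_k-x^*\|_*$ for all large $k$.

If some $g_k$ vanishes, the sequence is constant from then on and all our claims are trivial. We therefore suppose that $p_k\ne0$ for every $k$. We also translate coordinates so that $x^*=0$. The following theorem is [8, Theorem 3] with hypothesis (1) deleted.

**Theorem 1** *Under Assumptions 1 and 2, the IHN iterates converge Q-linearly in $\|\cdot\|_*$.*

*Proof* Since $g(0)=0$, Taylor's formula gives

$$g(x)=H_*x+o(\|x\|),\qquad f(-x)=f(x)+o(\|x\|^2). \tag{5}$$

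As $H_*$ is nonsingular and $g_k=-M_kp_k$, we have

$$\|x_k\|=O(\|g_k\|)=O(\|p_k\|), \tag{6}$$

and so $x_{k+1}=x_k+p_k$ is also $O(\|p_k\|)$. For large $k$, both $x_k$ and the reflected point $-x_{k+1}$ lie in a ball about $0$ on which $H$ is positive definite, so that $f$ is convex there. Writing $\simeq$ for equality up to $o(\|p_k\|^2)$, we obtain

$$
\begin{aligned}
\|x_k\|_*^2-\|x_{k+1}\|_*^2
&=-p_k^TM_*(x_k+x_{k+1})\\
&\simeq g_k^T(x_k+x_{k+1}) &&\text{by (2) and } M_k\to M_*,\\
&\ge f(x_k)-f(-x_{k+1}) &&\text{by convexity},\\
&\simeq f(x_k)-f(x_{k+1}) &&\text{by (5)},\\
&\ge c_1\,p_k^TM_kp_k\simeq c_1\|p_k\|_*^2 &&\text{by (3)}.
\end{aligned}
\tag{7}
$$

For large $k$ the left side is therefore at least $\frac12c_1\|p_k\|_*^2$. By (6), this is at least $\delta\|x_k\|_*^2$ for some fixed $\delta\in(0,1)$. Take $c=\sqrt{1-\delta}$. $\square$

Corollaries 2 and 3 of [8] draw the same conclusion from Assumptions 1 and 2 together with a further condition, so they are contained in Theorem 1.

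The chain (7) has a simple geometric meaning. Suppose that $f$ is even and convex and that $M$ is constant, so that every $\simeq$ is an equality. In the inner product defined by $M_*$, the step is an inward normal to the convex set $\{f\le f_k\}$ at $x_k$. Both $x_{k+1}$ and $-x_{k+1}$ are interior to this set, so the segment joining them is seen from $x_k$ at an acute angle. Hence $x_k$ lies outside the ball that has this segment as a diameter, and that ball is centered at the minimizer.

The same chain applies to any Wolfe step lengths.

**Theorem 2** *Under Assumption 1 alone, the IHN iterates converge Q-linearly in $\|\cdot\|_*$.*

*Proof* Relations (5) and (6) did not use Assumption 2. Since $M_k\to M_*$, there is $\mu>0$ with $p_k^TM_kp_k\ge\mu\|p_k\|^2$ for large $k$. On a small ball about $0$, the gradient has a Lipschitz constant $L$ and $f\ge f(0)$. For large $k$, conditions (4) and (3) thus give, respectively,

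$$(1-c_2)\mu\|p_k\|^2\le L\alpha_k\|p_k\|^2,$$

$$c_1\mu\,\alpha_k\|p_k\|^2\le f_k-f(0)=O(\|x_k\|^2)=O(\|p_k\|^2).$$

Hence $a\le\alpha_k\le b$ for some positive constants $a$ and $b$, and again $x_{k+1}=O(\|p_k\|)$. The steps of (7) now yield

$$
\begin{aligned}
\|x_k\|_*^2-\|x_{k+1}\|_*^2
&\simeq\alpha_kg_k^T(x_k+x_{k+1})\ \ge\ \alpha_k\bigl(f(x_k)-f(-x_{k+1})\bigr)\\
&\simeq\alpha_k(f_k-f_{k+1})\ \ge\ c_1a^2\,p_k^TM_kp_k\simeq c_1a^2\|p_k\|_*^2,
\end{aligned}
$$

and the conclusion follows from (6) as before. $\square$

In particular, we recover the R-linear convergence asserted in [8, Theorem 2].

**Corollary 1** *Under Assumption 1, $\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}<1$.*

*Proof* Theorem 2 and the equivalence of norms give $\|x_k-x^*\|=O(c^k)$. $\square$

The criterion for unit steps in [8, Theorem 4] is not needed for the results above. We include a short proof for completeness. Its method is not new: it is the Taylor expansion used in [8], which is standard in quasi-Newton theory [4].

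**Theorem 3** *Let Assumption 1 hold. Suppose that, for all large $k$, the eigenvalues of $M_k^{-1}H_k$ lie in a fixed interval $[\lambda_l,\lambda_u]\subset(1-c_2,\,2-2c_1)$. Then the step length one satisfies the Wolfe conditions for all large $k$.*

*Proof* Put $q_k=p_k^TM_kp_k=-g_k^Tp_k$ and $r_k=p_k^TH_kp_k/q_k$. The number $r_k$ is a Rayleigh quotient of the symmetric matrix $M_k^{-1/2}H_kM_k^{-1/2}$, which is similar to $M_k^{-1}H_k$. Hence $\lambda_l\le r_k\le\lambda_u$ for large $k$. Since $g_k\to0$ and $M_k\to M_*$, we have $p_k\to0$ and $\|p_k\|^2=O(q_k)$. Taylor's formula and the continuity of $H$ at $x^*$ give

$$
\begin{aligned}
f_k-f(x_k+p_k)&=\bigl(1-\tfrac12r_k+o(1)\bigr)q_k,\\
\bigl(g(x_k+p_k)-g_k\bigr)^Tp_k&=\bigl(r_k+o(1)\bigr)q_k.
\end{aligned}
\tag{8}
$$

Because $1-\frac12\lambda_u>c_1$ and $\lambda_l>1-c_2$, conditions (3) and (4) hold with step length one for large $k$. $\square$

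## 4 The comparison with the spectral proof

Both proofs use Taylor's formula at $x^*$ and the continuity of $M$. The spectral proof must then estimate the operator norm of $T$, which requires self-adjointness, the spectral theorem and a two-sided location of the spectrum. The proof of Theorem 1 replaces all of this by the tangent inequality for a convex function, applied once, together with the decrease (3) that is part of the definition of IHN.

The spectral proof has one advantage. Under (1) and with unit steps, it shows that every $c\in(\rho(T),1)$ is an admissible factor. The statement of [8, Theorem 3] does not specify a factor, and we do not claim that ours is optimal.

Relying on (3) costs no generality. Suppose that unit steps are taken without any line search, and that Assumption 1 and (1) hold. Then $r_k\le\rho(M_*^{-1}H_*)+o(1)$, so the first line of (8) gives (3) for large $k$ whenever $0<c_1<1-\frac12\rho(M_*^{-1}H_*)$. The proof of Theorem 1 needs nothing else from the line search.

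On the other hand, Theorem 2 covers problems that (1) excludes. Take $f(x)=\frac12x^THx$ on $R^4$, where $H$ has diagonal entries $1$ and all other entries $\frac12$, and let $M=I$ be the diagonal part of $H$. The eigenvalues of $H$ are $\frac12$ and $\frac52$, so (1) fails and $\rho(T)=\frac32$. Here IHN is steepest descent with Wolfe steps on a strictly convex quadratic, which converges from every starting point by Zoutendijk's theorem [5, Theorem 3.2]. By Theorem 2, the rate is Q-linear in $\|\cdot\|_*$.
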